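\documentclass[final,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{notn}{Notation}
\newcommand{\one}{\mathbf{1}}

\title{Semantic Annihilation of Symbolic Streams:\\
A Short Proof, a Counterexample and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chattopadhyay, Wen and Ray classify symbolic streams by erasing symbols
under the control of an inverted probabilistic finite state automaton
(PFSA). Their main result asserts that one of the surviving streams is
white noise if and only if the source matches the pattern. This statement
cannot be proved as printed, because its ``only if'' half is false. We
exhibit a three-state binary source that does not match a certain two-state
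pattern and yet is turned into exactly independent fair bits. The
equivalence becomes true, for the same annihilator and the same class of
automata, once the positions of the erasures are recorded. The corrected
equivalence and the ``if'' half of the original both follow in a few lines
from one conditional probability. We also identify classes for which the
original statement is valid, and give a corrected test that needs only a
single run.
\end{abstract}

\section{Introduction and Motivation}
This paper concerns the correctness of the pattern classifier introduced by
Chattopadhyay, Wen and Ray~\cite{CWR10}. A pattern is a probabilistic finite
state automaton (PFSA). Its inverse $H$ is obtained by taking reciprocals of
the symbol probabilities at each state and normalizing. An
\emph{annihilator} runs one copy of $H$ from each of its states along a
stream sensed from a PFSA $G$. Each copy guesses every sensed symbol, and
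erases the symbols that it guesses wrongly. The main result of that work
\cite[Proposition~7]{CWR10} makes the following claim:

{\itshape Some copy of $H$ leaves a stream that compresses to white noise if
and only if $G+H$ is white noise, that is, if and only if the source is the
pattern.}

Our aim is a shortest possible proof. We do not prove the claim as printed,
since one direction of it is false. What we prove is the following.
\begin{enumerate}
\item A match always gives white noise. Moreover, a match is
\emph{equivalent} to the retained symbols being uniform given the past, if
the past includes the positions of the erasures
(Proposition~\ref{main}).
\item Without these positions, a source that does not match can give exact
white noise (Proposition~\ref{counter}). No compression algorithm applied to
that stream can detect the mismatch.
\item The printed equivalence does hold for memoryless patterns, and when
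source and pattern are both first-order Markov chains
(Proposition~\ref{valid}).
\item For every source and pattern, a match can be decided almost surely
from limiting frequencies along one run (Proposition~\ref{single}).
\end{enumerate}
The proof of the first item does not use the group axioms, the
correspondence between measures and automata, or the theorem on synchronous
composition, on which the development in~\cite{CWR10} rests.

Section~\ref{secprelim} fixes terminology and discusses earlier work, and
Section~\ref{secann} proves the main result. Section~\ref{secmatrix}
computes the law of the annihilated stream, which Section~\ref{secperf} uses
to determine when the original test fails or succeeds.
Section~\ref{secsingle} treats a single run. Section~\ref{secvv} revisits a
test model of~\cite{CWR10}, Section~\ref{secint} explains the mechanism of
the failure, and Section~\ref{secsum} concludes.

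\section{Preliminary Concepts and Related Work}\label{secprelim}
Let $\Sigma$ be a finite alphabet with at least two symbols, let
$\Sigma^\star$ be the set of finite words, and let $\epsilon$ be the empty
word.

\begin{defn}[PFSA]
A PFSA consists of a finite set of states, a start state, a transition map
$(q,\sigma)\mapsto q\sigma$, and a probability distribution on $\Sigma$ at
each state. In state $q$ it draws a symbol $\sigma$ from that distribution
and moves to $q\sigma$. As in~\cite{CWR10}, all symbol probabilities are
positive and the transition graph is strongly connected.
\end{defn}

\begin{notn}
The sensed PFSA is $G$, with start state $q_0$. The inverted pattern is $H$,
and $H^j$ is $H$ started at state $j$. We write $qw$ for the state reached
from $q$ along the word $w$, and $g_q(w)$ for the probability that $G$,
started at $q$, begins by emitting $w$. Thus
$g_q(wx)=g_q(w)g_{qw}(x)$. We define $h_r(w)$ in the same way for $H$. The
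pattern itself has the graph of $H$ and the symbol probabilities
\[
 \bar h_r(\sigma)=\frac{1/h_r(\sigma)}{\sum_{\tau\in\Sigma}1/h_r(\tau)},
\]
which we extend to words in the same way.
\end{notn}

\begin{defn}[White Noise]
A random infinite stream is \emph{white} if its symbols are independent and
uniform on $\Sigma$. The one-state PFSA that generates it is denoted by $W$.
\end{defn}

The compression algorithm is left unspecified in~\cite{CWR10}. We assume
only that it sees nothing but the stream, and that it almost surely returns
$W$ on a white stream.

\begin{defn}[Sum and Balance]
The sum $G+H^j$ is the process in which the symbol following a word $w$ has
distribution proportional to $g_{q_0}(w\sigma)h_j(w\sigma)$
\cite[Definitions~17 and~18]{CWR10}. A pair of states $(q,r)$ is
\emph{balanced} if $g_q(\sigma)h_r(\sigma)$ does not depend on $\sigma$, or
equivalently if $g_q(\sigma)=\bar h_r(\sigma)$ for all $\sigma$.
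\end{defn}

Cancelling the positive factor $g_{q_0}(w)h_j(w)$ in this definition gives
\begin{equation}\label{bal}
 G+H^j=W \iff (q_0w,jw)\text{ is balanced for all } w.
\end{equation}
We say that $G$ \emph{matches} the pattern if this holds for some $j$.

The annihilator and the cancellation of $g$ against $1/g$ are due
to~\cite{CWR10}. The cancellation is an instance of von Neumann's rejection
sampling~\cite{vN51}, and thinning is used in a similar way to test point
process models~\cite{GG10}. The algebra of PFSA was developed further by Wen
and Ray~\cite{WR12}. Chattopadhyay and Lipson~\cite{CL14} state a related
equivalence for two independently generated streams. That is a different
construction, which we do not examine. Lemma~\ref{law} below adapts a formula
that Asoodeh, Huang and Chattopadhyay~\cite[Theorem~1]{AHC18} give for a
constant deletion probability. The span of reachable vectors used in
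Proposition~\ref{valid} is a standard tool for probabilistic
automata~\cite{Paz71}. The converse part of Proposition~\ref{single} is close
to the fact that a stationary process determines its minimal irreducible PFSA,
which follows from work of Travers and Crutchfield~\cite{TC11}; we argue
directly. We are not aware of an earlier counterexample to, or correction of,
\cite[Proposition~7]{CWR10}.

\section{Semantic Annihilation}\label{secann}
\subsection{Operation of the Annihilator}
Let $X_1,X_2,\dots$ be the stream sensed from $G$. At each step the copy
$H^j$ draws a guess from the distribution at its current state, using fresh
randomness. It then moves along the \emph{sensed} symbol, whatever the guess
was. Put $Y_t=X_t$ if the guess at step $t$ equals $X_t$, and $Y_t=\ast$
otherwise. We call $Y$ the \emph{marked stream} of the copy. Deleting the
marks $\ast$ gives the \emph{annihilated stream} $\omega^j$ of~\cite{CWR10}.

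Whatever the past, a step retains its symbol with probability at least
$h_{\min}=\min_{r,\sigma}h_r(\sigma)>0$. Hence $\omega^j$ is almost surely
infinite.

\subsection{Characterization of a Match}
Write $X^t=X_1\cdots X_t$ and $Y^t=Y_1\cdots Y_t$. We condition only on
events of positive probability.

\begin{prop}[Main Result]\label{main}
For each state $j$ of $H$ the following are equivalent:
\begin{itemize}
\item[(a)] $G+H^j=W$;
\item[(b)] for all $t\ge0$ and $x$, the probability
$\Pr(Y_{t+1}=\sigma\mid X^t=x)$ is the same for all $\sigma\in\Sigma$;
\item[(c)] for all $t\ge0$ and $y$, the probability
$\Pr(Y_{t+1}=\sigma\mid Y^t=y)$ is the same for all $\sigma\in\Sigma$.
\end{itemize}
When they hold, $\omega^j$ is white.
\end{prop}
\begin{IEEEproof}
A step retains $\sigma$ exactly when $G$ and the copy both draw $\sigma$, so
\begin{equation}\label{key}
 \Pr(Y_{t+1}=\sigma\mid X^t=x,\,Y^t=y)=g_{q_0x}(\sigma)\,h_{jx}(\sigma).
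\end{equation}
The right side does not involve $y$, so (a) and (b) are equivalent
by~\eqref{bal}. Averaging \eqref{key} over $x$ shows that (a) implies (c).
Conversely, for any $w\in\Sigma^t$ the event $Y^t=w$ has probability
$g_{q_0}(w)h_j(w)>0$ and forces $X^t=w$. Hence (c) and \eqref{key} show that
$(q_0w,jw)$ is balanced, which gives (a).

Finally,
\[
 \Pr(\omega^j\text{ begins with }w\sigma)
 =\sum_y\Pr(Y\text{ begins with }y\sigma),
\]
where $y$ ranges over the marked words that reduce to $w$ when the marks are
deleted. By (c), no term depends on $\sigma$. So every symbol of $\omega^j$
is uniform given its predecessors.
\end{IEEEproof}

\begin{rem}\label{gap}
The last assertion is the left-to-right half of
\cite[Proposition~7]{CWR10}, in full generality. The proof given there takes
the compressed model of $\omega^j$ to be the product automaton, with rows
proportional to $g_q(\sigma)h_r(\sigma)$. If this is adopted as a
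\emph{definition}, then the whole of that proposition is the equivalence of
(a) and (b). But the pair $(q,r)$ also moves during erasures, so a compressor
that sees only $\omega^j$ cannot in general follow it. The step that fails is
\cite[Eq.~(16)]{CWR10}, where whiteness of the stream is taken to mean
whiteness of the product automaton.
\end{rem}

\section{A Matrix Representation of the Annihilator}\label{secmatrix}
The pair formed by the states of $G$ and of a copy of $H$ is a Markov chain,
which moves from $(q,r)$ to $(q\sigma,r\sigma)$ with probability
$g_q(\sigma)$. Let $S$ be a set of pairs closed under these moves. We split
the transition matrix on $S$ as $E+\sum_\sigma A_\sigma$, where $A_\sigma$
accounts for retaining $\sigma$ and $E$ for erasing. That is, for each
$(q,r)$ and $\sigma$, the entry from $(q,r)$ to $(q\sigma,r\sigma)$ receives
\[
 g_q(\sigma)h_r(\sigma)\ \text{ in }A_\sigma,\qquad
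 g_q(\sigma)\bigl(1-h_r(\sigma)\bigr)\ \text{ in }E .
\]
The row sums of $E$ are at most $1-h_{\min}$, so we may define
\[
 B_\sigma=\sum_{n\ge0}E^nA_\sigma=(I-E)^{-1}A_\sigma .
\]
For $w=\sigma_1\cdots\sigma_n$ put $B_w=B_{\sigma_1}\cdots B_{\sigma_n}$,
and define $A_w$ likewise. Let $\one$ be the column vector of ones.

\begin{lem}[Law of the Annihilated Stream]\label{law}
If the initial pair has distribution $\nu$, written as a row vector, then the
annihilated stream begins with $w$ with probability $\nu B_w\one$.
\end{lem}
\begin{IEEEproof}
The $(s,s')$ entry of $E^nA_\sigma$ is the probability, starting from $s$, of
erasing $n$ symbols, then retaining $\sigma$, and thereby arriving at $s'$.
Sum over $n$, and apply the Markov property after each retained symbol.
\end{IEEEproof}

\section{Performance of the White Noise Test}\label{secperf}
\subsection{Failure of the Converse}
\begin{prop}[Counterexample]\label{counter}
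There are binary PFSA $G$ and $H$, with three and two states, such that
$G+H^j\ne W$ for every $j$, while one of the streams $\omega^j$ is white.
\end{prop}
\begin{IEEEproof}
Let $G$ have states $q_0,q_1,q_2$ and let $H$ have states $r_0,r_1$, as
follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc|cc}
state & $q_0$ & $q_1$ & $q_2$ & $r_0$ & $r_1$\\\hline
successor on $0$ & $q_0$ & $q_0$ & $q_0$ & $r_0$ & $r_0$\\
successor on $1$ & $q_1$ & $q_2$ & $q_1$ & $r_1$ & $r_1$\\
probability of $1$ & $3/4$ & $2/3$ & $3/8$ & $1/6$ & $1/2$
\end{tabular}
\end{center}
Both graphs are strongly connected and all symbol probabilities are positive.
Over a binary alphabet, $(q,r)$ is balanced exactly when $g_q(1)+h_r(1)=1$.
No pair in the table satisfies this. So $G+H^j\neq W$ for every $j$, and this
would remain so for any other start state of $G$.

Consider the copy started at $r_0$. The reachable pairs are $(q_0,r_0)$,
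$(q_1,r_1)$ and $(q_2,r_1)$. In this order,
\begin{gather*}
 A_0=\frac1{48}\begin{pmatrix}10&0&0\\8&0&0\\15&0&0\end{pmatrix},\quad
 A_1=\frac1{48}\begin{pmatrix}0&6&0\\0&0&16\\0&9&0\end{pmatrix},\\
 E=\frac1{48}\begin{pmatrix}2&30&0\\8&0&16\\15&9&0\end{pmatrix}.
\end{gather*}
Take the row vectors
\begin{align*}
 u_0&=(9,6,2), & v_0&=(7,0,0),\\
 u_1&=(3,6,6), & v_1&=(0,3,4).
\end{align*}
Multiplying out gives $u_0E=(2,6,2)$ and $u_1E=(3,3,2)$, and for both values
of $\tau$,
\[
 u_\tau A_0=\tfrac1{48}(168,0,0),\qquad u_\tau A_1=\tfrac1{48}(0,72,96).
\]
Thus $u_\tau(I-E)=v_\tau$ and $u_\tau A_\sigma=\frac12v_\sigma$, so that
\[
 v_\tau B_\sigma=\tfrac12v_\sigma\qquad(\sigma,\tau\in\{0,1\}).
\]
The initial distribution is $v_0/7$, and $v_0\one=v_1\one=7$. By
Lemma~\ref{law}, $\omega^{r_0}$ begins with each word $w$ with probability
$2^{-|w|}$.
\end{IEEEproof}

This stream has exactly the law that a true match produces. The
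counterexample therefore does not depend on the choice of compression
algorithm or on the amount of data.

\subsection{Cases in Which the Converse Holds}
Call a PFSA \emph{first-order} if the state that it enters is determined by
the symbol just emitted. Let $S$ be the set of pairs reachable from
$(q_0,j)$, and let $e$ be the unit row vector of that pair.

\begin{prop}[Sufficient Conditions]\label{valid}
Let $U$ be the linear span of the vectors $eB_w$, $w\in\Sigma^\star$. If
$UE\subseteq U$, then $\omega^j$ is white if and only if $G+H^j=W$. This
condition holds in each of the following cases:
\begin{itemize}
\item[(i)] $H$ has one state;
\item[(ii)] $G$ and $H$ are both first-order;
\item[(iii)] $S$ has at most two elements.
\end{itemize}
\end{prop}
\begin{IEEEproof}
One direction is in Proposition~\ref{main}. Suppose that $\omega^j$ is white.
By Lemma~\ref{law}, $u(B_\sigma-B_\tau)\one=0$ for all $u\in U$ and
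$\sigma,\tau\in\Sigma$. Now $A_\sigma=(I-E)B_\sigma$, and $U$ is invariant
under both factors. Hence $U$ is invariant under every $A_\sigma$, and
$u(A_\sigma-A_\tau)\one=0$ for all $u\in U$. Take $u=eA_w$, which is a
positive multiple of the unit vector of $(q_0w,jw)$. It follows that this
pair is balanced, and \eqref{bal} gives $G+H^j=W$.

In case (i), $E=\sum_\sigma c_\sigma A_\sigma$ with
$c_\sigma=1/h_j(\sigma)-1$. So
$(I-E)^{-1}=I+\sum_\sigma c_\sigma B_\sigma$ maps $U$ into $U$, and hence
onto $U$. Therefore $U(I-E)=U$.

In case (ii), $S$ consists of $(q_0,j)$ and the pairs $(q_0\sigma,j\sigma)$,
and $eB_\sigma$ is a positive multiple of the unit vector of
$(q_0\sigma,j\sigma)$. So $U$ is the whole space.

In case (iii), if there is a second pair, then some symbol $\sigma$ leads to
it from $(q_0,j)$. The vector $eB_\sigma$ is positive at that pair, and again
$U$ is the whole space.
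\end{IEEEproof}

\begin{rem}
By (i) and (iii), the example of Proposition~\ref{counter} is the smallest
possible, both in the number of states of $H$ and in the number of reachable
pairs.
\end{rem}

\section{Classification From a Single Run}\label{secsingle}
Proposition~\ref{main} is a statement about probabilities, whereas a
classifier sees one realization. We now give a version in terms of
frequencies. It uses the marked stream and the state of the copy, both of
which are available to the annihilator.

\begin{defn}[Frequency Test]
For a state $r$ of $H$ and $w\in\Sigma^\star$, let $F^j(r,w)$ be the limiting
frequency of the times $t$ at which the copy $H^j$ is in state $r$ and
$Y_{t+1}\cdots Y_{t+|w|}=w$. The copy \emph{passes} if, for all $r$ and $w$,
the number $F^j(r,w\sigma)$ is the same for all $\sigma\in\Sigma$.
\end{defn}

We use two standard facts~\cite[Chapter~1]{Nor97}. A finite Markov chain
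almost surely enters a closed communicating class. Within that class, which
has a unique and everywhere positive stationary distribution, each finite
path almost surely occurs with limiting frequency equal to its stationary
probability.

\begin{prop}[Single Run]\label{single}
Almost surely all the frequencies $F^j(r,w)$ exist, and some copy passes if
and only if $G$ matches the pattern.
\end{prop}
\begin{IEEEproof}
Fix a copy $H^j$. Let $C$ be the closed class entered by its chain of pairs,
and let $\rho$ be the stationary distribution on $C$, extended by zero.
Apply the facts above to the chain that records the current pair together
with the next sensed and marked symbols. Almost surely, for all $r$ and $w$,
\begin{equation}\label{freq}
 F^j(r,w)=\mu_r(w)\,h_r(w),\qquad \mu_r(w)=\sum_q\rho(q,r)\,g_q(w).
\end{equation}

\textbf{(Match to Pass:)} If $G+H^j=W$, then every pair reachable from
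$(q_0,j)$ is balanced. So $g_q(w\sigma)h_r(w\sigma)$ does not depend on
$\sigma$ when $(q,r)\in C$, and the copy passes by \eqref{freq}.

\textbf{(Pass to Match:)} Suppose that the copy passes. By \eqref{freq},
$\mu_r(w\sigma)h_{rw}(\sigma)$ does not depend on $\sigma$. Since
$\sum_\sigma\mu_r(w\sigma)=\mu_r(w)$, we get
$\mu_r(w\sigma)=\mu_r(w)\bar h_{rw}(\sigma)$. By induction,
$\mu_r(w)=\mu_r(\epsilon)\bar h_r(w)\le\bar h_r(w)$. Consequently
\[
 M(q,r)=\sup_{w\in\Sigma^\star}\frac{g_q(w)}{\bar h_r(w)}
\]
satisfies $1\le M(q,r)\le1/\rho(q,r)$ on $C$. Let $(q,r)$ minimize $M$ over
$C$. Restricting the supremum to words that begin with $\sigma$ gives
\[
 M(q,r)\ge\frac{g_q(\sigma)}{\bar h_r(\sigma)}M(q\sigma,r\sigma)
 \ge\frac{g_q(\sigma)}{\bar h_r(\sigma)}M(q,r).
\]
Thus $g_q(\sigma)\le\bar h_r(\sigma)$ for all $\sigma$. Both sides sum to
one, so equality holds throughout. Hence $(q,r)$ is balanced, and each
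$(q\sigma,r\sigma)$ is again a minimizer. By induction, every pair reachable
from $(q,r)$ is balanced. As $G$ is strongly connected, one of these pairs
has the form $(q_0,j')$, and $G+H^{j'}=W$ by \eqref{bal}.
\end{IEEEproof}

\section{Verification on a Published Test Model}\label{secvv}
False matches also occur for the pattern S1 that is simulated in
\cite[Section~IX]{CWR10}. This is so even among sources with the same graph,
when whiteness is judged by word frequencies.

\begin{example}
The model S1 has two states. The symbol $0$ fixes the state, the symbol $1$
switches it, and the probabilities of $1$ at the two states are $4/5$ and
$3/10$. For its inverse $H$ they are $1/5$ and $7/10$. Let $G$ have the same
graph, with probabilities $8/15$ and $3/5$. No pair is balanced, so $G$ does
not match S1.

For the copy that starts in the same state as $G$, only the two diagonal
pairs occur, and
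\[
 A_0=\begin{pmatrix}28/75&0\\0&3/25\end{pmatrix},\quad
 A_1=\begin{pmatrix}0&8/75\\21/50&0\end{pmatrix}.
\]
Put $u=(9,8)$ and $v=(7,2)$. Then $uA_0=uA_1=\frac{12}{25}v$. The vector $u$
is fixed by the transition matrix $E+A_0+A_1$ of $G$, so
$u(I-E)=\frac{24}{25}v$. Therefore $vB_\sigma=\frac12v$ for both symbols.

By Lemma~\ref{law}, the annihilated stream is white when the initial pair has
distribution $v/9$. In that case each word $w$ almost surely has limiting
frequency $2^{-|w|}$. Both entries of $v$ are positive, so these frequencies
are also obtained almost surely from either fixed start state.
\end{example}

\section{Intuitive Interpretation}\label{secint}
A match means that the retained symbol is unbiased at every reachable pair of
states. A reader of $\omega^j$ sees only averages of these biases over the
unseen erasures, and the averages can vanish when the biases do not. In
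Proposition~\ref{counter}, the probability of retaining $0$ minus that of
retaining $1$ is $(4,-8,6)/48$ at the three pairs. After a retained symbol
$\tau$, the expected numbers of steps taken from these pairs, up to and
including the next retention, form the vector $u_\tau/7$. Both $u_0$ and
$u_1$ are orthogonal to $(4,-8,6)$.

Recording the erasures prevents this cancellation. With positive probability
nothing has yet been erased, and on that event the observer knows both states
exactly.

\section{Summary, Conclusions \& Future Work}\label{secsum}
A matching source is always annihilated to white noise, but white noise at
the output does not certify a match. The main result of~\cite{CWR10} is
therefore false as printed. It becomes true for all the automata considered
there when the test sees the positions of the erasures, and its proof then
reduces to the identity \eqref{key}. If the state of the annihilator is
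recorded as well, limiting frequencies along one run suffice.

We have not derived finite-sample guarantees for the corrected test, so the
speed advantage claimed in~\cite{CWR10} would need a new analysis. It would
also be useful to characterize the patterns for which the original test
admits no false match from any source.

\begin{thebibliography}{9}
\bibitem{CWR10} I.~Chattopadhyay, Y.~Wen, and A.~Ray, ``Pattern
classification in symbolic streams via semantic annihilation of
information,'' arXiv:1008.3667, 2010.
\bibitem{vN51} J.~von Neumann, ``Various techniques used in connection with
random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12,
pp.~36--38, 1951.
\bibitem{GG10} F.~Gerhard and W.~Gerstner, ``Rescaling, thinning or
complementing? On goodness-of-fit procedures for point process models and
generalized linear models,'' arXiv:1011.4188, 2010.
\bibitem{WR12} Y.~Wen and A.~Ray, ``Vector space formulation of probabilistic
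finite state automata,'' \emph{J. Comput. System Sci.}, vol.~78,
pp.~1127--1141, 2012.
\bibitem{CL14} I.~Chattopadhyay and H.~Lipson, ``Data smashing,''
arXiv:1401.0742, 2014.
\bibitem{AHC18} S.~Asoodeh, Y.~Huang, and I.~Chattopadhyay, ``A tamper-free
semi-universal communication system for deletion channels,''
arXiv:1804.03707, 2018.
\bibitem{Paz71} A.~Paz, \emph{Introduction to Probabilistic Automata}.
Academic Press, 1971.
\bibitem{TC11} N.~F. Travers and J.~P. Crutchfield, ``Equivalence of history
and generator $\epsilon$-machines,'' arXiv:1111.4500, 2011.
\bibitem{Nor97} J.~R. Norris, \emph{Markov Chains}. Cambridge University
Press, 1997.
\end{thebibliography}
\end{document}
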